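\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Quadratic CSK families in several variables]{Quadratic Cauchy-Stieltjes kernel families and orthogonal polynomials in several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every $d\ge2$ and $\lambda>0$ we determine the non-degenerate probability measures on $\R^d$ which generate, with the kernel $(1-\ip{\theta}{x})^{-\lambda}$, a family with quadratic variance function. Up to affine maps they are the measures on the vertices of a simplex and at most two rotation invariant measures. They are also exactly the compactly supported measures whose associated polynomials of different degrees are orthogonal. We then allow any analytic kernel $h$ with nonzero Taylor coefficients. We prove that a compactly supported probability measure on $\R^d$, $d\ge2$, not carried by an algebraic hypersurface, has orthogonal polynomials with a generating function $A(t)h(\ip{\rho(t)}{x})$ for some such $h$ if and only if it is an affine image of a density $c(1-|x|^2)^\alpha$, $\alpha>-1$, on the unit ball.
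\end{abstract}

\maketitle

\section{Introduction}

The real natural exponential families (NEFs) with quadratic variance function were listed by Morris \cite{Mo}. The same class is singled out by two orthogonality properties, due to Meixner \cite{Me} and Feinsilver \cite{Fe}. On $\R^d$ the quadratic class is large. It is closed under products, and it contains the Wishart families on symmetric cones and the $2d+4$ simple quadratic types, both classified by Casalis \cite{C1,C2}. Pommeret \cite{Po} carried the orthogonality properties over to $\R^d$.

Cauchy-Stieltjes kernel (CSK) families, in which $1/(1-\theta x)$ takes the place of $e^{\theta x}$, were developed by Bryc, Ismail and Hassairi \cite{BI,Br,BH}. On the line, the quadratic ones are generated by the free Meixner laws, whose six types match those of Morris. Fakhfakh \cite{Fa} proved the analogues of the theorems of Feinsilver and Meixner for these families; see also \cite{A1,KKN,BD} for the generating functions and \cite{BFM} for variance functions of higher degree. Demni \cite{De} studied orthogonal polynomials generated by the kernel $(1-\theta x)^{-\lambda}$, and the problem for an arbitrary kernel $h(\theta x)$ is discussed in \cite{A3}. All of this work concerns one variable. The free Meixner states of \cite{A2} are a multivariate extension, but in non-commuting variables. Families on $\R^d$ with a power kernel are used in information geometry under the names $q$-exponential and $\lambda$-exponential \cite{WZ}. We know of no classification of them by variance function.

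This paper solves the problem of Morris for the kernel $(1-\ip{\theta}{x})^{-\lambda}$, for all $d\ge2$, all $\lambda>0$ and all generating probability measures not carried by a hyperplane (Theorem \ref{T1}). No symmetry, no density and no special form of the quadratic variance function is assumed. The answer shows that the parallel with NEFs ends at dimension one. For the Cauchy-Stieltjes kernel, apart from the vertices of a simplex, there are exactly four generating measures up to affine maps. They live on the circle, the disc, the three-dimensional ball and the three-dimensional sphere. The theorem also shows that a quadratic variance function is equivalent to orthogonality of the associated polynomials.

Our second result solves the problem of Meixner in $d\ge2$ variables with the kernel left unknown, for compactly supported measures that are not carried by an algebraic hypersurface (Theorem \ref{T2}). Only the classical weights on ellipsoids occur. Thus every such measure that admits some kernel admits a power kernel.

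Section 2 introduces the families and their polynomials and derives the equations satisfied by a quadratic family. Section 3 contains the two characterizations.

\section{Polynomials associated to kernel families on $\R^d$}

Unless otherwise stated, $d\ge2$ and $\nu$ is a probability measure on $\R^d$ which is \emph{non-degenerate}, that is, not carried by an affine hyperplane. We write $X$ for a random vector with law $\nu$. We call $\nu$ \emph{standard} if it has mean $0$ and covariance $I$. Affine images are taken under invertible maps.

\subsection{Kernel families and associated polynomials}

By a \emph{kernel} we mean a function $h(z)=\sum h_nz^n$, analytic near $0$, with $h_0=1$ and all $h_n$ real and nonzero. Let $\nu$ have compact support and mean $m_0$. For $\theta$ near $0$ put
\begin{equation}\label{family}
M(\theta)=\E\, h(\ip{\theta}{X}),\qquad P_\theta(dx)=\frac{h(\ip{\theta}{x})}{M(\theta)}\nu(dx),\qquad m(\theta)=\int x\,P_\theta(dx).
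\end{equation}
The matrix $m'(0)=h_1\operatorname{Cov}(\nu)$ is invertible, so the mean is a parameter near $m_0$. Let $\theta(m)$ be the inverse map and set $f(x,m)=h(\ip{\theta(m)}{x})/M(\theta(m))$. The \emph{variance function} $V(m)$ is the covariance matrix of $f(x,m)\nu(dx)$. The \emph{associated polynomials} are defined by
\[
f(x,m_0+t)=\sum_{\mathbf n\in\mathbb N^d}P_{\mathbf n}(x)t^{\mathbf n}.
\]
This is a particular \emph{generating function of type $h$}, by which we mean an expansion of the Boas-Buck form
\begin{equation}\label{BB}
A(t)\,h(\ip{\rho(t)}{x})=\sum_{\mathbf n\in\mathbb N^d}T_{\mathbf n}(x)t^{\mathbf n},
\end{equation}
with $A$ and $\rho$ real analytic near $0\in\R^d$, $A(0)=1$, $\rho(0)=0$ and $\rho'(0)$ invertible. As usual in several variables, we call $(T_{\mathbf n})$ \emph{$\nu$-orthogonal} if $\int T_{\mathbf n}T_{\mathbf q}\,d\nu=0$ whenever $|\mathbf n|\ne|\mathbf q|$. This is called pseudo-orthogonality in \cite{Po}.

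The next proposition follows the one-variable argument of \cite[Section 3.2]{Fa}.

\begin{proposition}\label{P1}
Let $\nu$ have compact support and let $h$ be a kernel. The following are equivalent.
\begin{itemize}
\item[(a)] Some generating function of type $h$ gives $\nu$-orthogonal polynomials.
\item[(b)] The associated polynomials are $\nu$-orthogonal.
\item[(c)] For every polynomial $p$, the function $\mathcal Tp(m)=\int p(x)f(x,m)\nu(dx)$ is a polynomial of degree at most $\deg p$.
\end{itemize}
\end{proposition}

\begin{proof}
The part of \eqref{BB} of degree $n$ in $t$ is $h_n\ip{\rho'(0)t}{x}^n$ plus terms of lower degree in $x$. Hence $(T_{\mathbf n})_{|\mathbf n|\le n}$ is a basis of the polynomials of degree at most $n$. It follows that $(T_{\mathbf n})$ is orthogonal if and only if, for every $p$, the integral of \eqref{BB} against $p\,d\nu$ is a polynomial in $t$ of degree at most $\deg p$. This gives (b)$\Leftrightarrow$(c), and (b)$\Rightarrow$(a) is trivial.

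Assume (a). Taking $p=1$ gives $A=1/M\circ\rho$. Taking $p$ linear gives $m(\rho(t))=m_0+Bt$, where $B=m'(0)\rho'(0)$ is invertible. So \eqref{BB} equals $f(x,m_0+Bt)$, and (c) follows.
\end{proof}

\subsection{CSK families of order $\lambda$}

Fix $\lambda>0$ and put
\[
\kappa=1/\lambda,\qquad k=1+\kappa .
\]
We rescale the parameter and use the kernel
\begin{equation}\label{hl}
h(z)=(1-\kappa z)^{-\lambda}=1+z+\frac k2z^2+\frac{k(1+2\kappa)}6z^3+\cdots .
\end{equation}
For this kernel $\nu$ need not have compact support. Let $\Theta$ be the interior of the set of $\theta$ such that $\ip{\theta}{x}\le\lambda$ on the support of $\nu$. Formula \eqref{family} defines $P_\theta$ for all $\theta\in\Theta$, and $\K_\lambda(\nu)=\{P_\theta:\theta\in\Theta\}$ is the \emph{CSK family of order $\lambda$} generated by $\nu$. We call it \emph{quadratic} if $\Theta\neq\emptyset$, each $P_\theta$ has finite second moments, and $\operatorname{Cov}(P_\theta)=V(m(\theta))$ for a matrix $V$ of polynomials of degree at most two.

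If $\nu$ has compact support, then by analyticity it suffices to check this near $\theta=0$. The corresponding $P_\theta$ are the probability measures $\ell^{-\lambda}\nu$ with $\ell$ affine and close to $1$. So, for such $\nu$ and the kernel \eqref{hl}, both being quadratic and the conditions of Proposition \ref{P1} are invariant under affine maps.

\begin{proposition}\label{P2}
If $\K_\lambda(\nu)$ is quadratic, then $\nu$ has compact support.
\end{proposition}

\begin{proof}
Fix $\theta\in\Theta$ and put $Y=\ip{\theta}{X}$. For $0<r<1$ we have $r\theta\in\Theta$ and $h(rY)\le(1-r)^{-\lambda}$. Hence $P_{r\theta}\to\nu$ in total variation as $r\to0$.

Write $m=m(r\theta)$. If $|m|\ge1$, then $\int|x|^2dP_{r\theta}\le c|m|^2$ with $c$ independent of $r$. The Paley-Zygmund inequality then gives $P_{r\theta}(|x|\ge|m|/2)\ge1/(4c)$. By tightness, $m(r\theta)$ stays bounded as $r\to0$. So the second moments stay bounded, and $\E|X|^2<\infty$ by Fatou's lemma. Consequently $Z(r)=\E[(1,X)h(rY)]$ tends to $(1,\E X)$.

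Since the family is quadratic, $\E[(1,X)Yh(rY)]=\Gamma(Z(r))$, where $\Gamma$ is a rational map, regular wherever the first coordinate is nonzero. The identity $(1-\kappa z)h'(z)=h(z)$ gives
\[
\bigl(I-\kappa r\,\Gamma'(Z)\bigr)Z'=\Gamma(Z).
\]
This analytic differential equation is regular at $r=0$. Hence $Z$, and in particular $M(r\theta)$, extends analytically across $r=0$.

For $r>0$, the derivative of order $2n$ of $M(r\theta)$ is $\kappa^{2n}(\lambda)_{2n}\E[Y^{2n}(1-\kappa rY)^{-\lambda-2n}]$. Fatou's lemma and Cauchy's estimates give $\E Y^{2n}\le c_1^{n}$ for some $c_1$, so $Y$ is bounded. Finally, $\Theta$ contains a basis of $\R^d$.
\end{proof}

In the rest of this section $\nu$ is standard and $\K_\lambda(\nu)$ is quadratic. Put $X_u=\ip{u}{X}$. As in Casalis's work on NEFs \cite{C1}, we use the third moments to define a commutative product:
\[
\ip{u\circ w}{z}=\E[X_uX_wX_z],\qquad u^2=u\circ u .
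\]
The variable $W_{uw}=X_uX_w-X_{u\circ w}-\ip{u}{w}$ is orthogonal to all affine functions of $X$. Put
\[
C(u,y;w,z)=\tfrac k2\,\E[W_{uy}W_{wz}],
\]
so that
\begin{equation}\label{four}
\E[X_uX_yX_wX_z]=\tfrac2kC(u,y;w,z)+\ip{u\circ y}{w\circ z}+\ip{u}{y}\ip{w}{z}.
\end{equation}

\begin{lemma}\label{L1}
We have
\begin{equation}\label{V}
\ip{V(m)w}{z}=\ip{w}{z}+\ip{m\circ w}{z}+C(m,m;w,z)-\ip{m}{w}\ip{m}{z}.
\end{equation}
Moreover, the expression $\Lambda_z(u,w)=2k\,C(u,u\circ z;w,w)-\kappa\,C(z,u^2;w,w)$ satisfies
\begin{equation}\label{sym}
\Lambda_z(u,w)=\Lambda_z(w,u).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{hl}, $M=1+O(|\theta|^2)$ and $m=\theta+\frac k2\theta^2+O(|\theta|^3)$. The $P_\theta$-mean of $W_{wz}$ is $C(\theta,\theta;w,z)+O(|\theta|^3)$. It is also a polynomial of degree at most two in $m$, so it equals $C(m,m;w,z)$. This is \eqref{V}.

The terms of order three in the same equality give $(1+2\kappa)\E[X_u^3W_{ww}]=6C(u,u^2;w,w)$. Differentiate in $u$ in the direction $z$ and substitute $X_u^2=W_{uu}+X_{u^2}+|u|^2$. The result is
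\[
\Lambda_z(u,w)=\tfrac12k(1+2\kappa)\,\E[W_{uu}X_zW_{ww}],
\]
which is symmetric in $u$ and $w$.
\end{proof}

Equation \eqref{pde1} below is a multivariate form of the differential equation in \cite[Proposition 1.1]{De}. Subscripts on $\Phi$ denote partial derivatives.

\begin{lemma}\label{L2}
There is an analytic function $\Phi(m)=\frac12|m|^2+O(|m|^3)$ near $0$ such that, for all $i,j,q$,
\begin{align}
\sum_r\bigl(V_{qr}\Phi_{ri}+\kappa\,\Phi_r\,\partial_iV_{qr}\bigr)&=\bigl(1-\kappa(1-\kappa)\Phi\bigr)\delta_{qi},\label{pde1}\\
\sum_r\bigl(\Phi_{ri}\,\partial_jV_{qr}-\Phi_{rj}\,\partial_iV_{qr}\bigr)&=\kappa\,(\Phi_i\delta_{qj}-\Phi_j\delta_{qi}).\label{pde2}
\end{align}
Among standard measures that generate a quadratic family of order $\lambda$, both $\Phi$ and $\nu$ are determined by the moments of order at most four. In particular, an orthogonal map that preserves these moments preserves $\Phi$ and $\nu$.
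\end{lemma}

\begin{proof}
Write $f=\ell^{-\lambda}$, where
\[
\ell=M(\theta(m))^\kappa\bigl(1-\kappa\ip{\theta(m)}{x}\bigr)=\eta(m)-\kappa\ip{\xi(m)}{x-m},
\]
so that $\eta(0)=1$ and $\xi(m)=m+O(|m|^2)$. Then $\ell\,\partial_if=D_if$, with
\[
D_i=-\lambda\partial_i\ell=\ip{\partial_i\xi}{x-m}-\lambda\partial_i\eta-\xi_i .
\]
The $\nu$-integrals of $\partial_if$ against $1$, $(x-m)_q$ and $(x-m)_q(x-m)_r$ are $0$, $\delta_{qi}$ and $\partial_iV_{qr}$ respectively.

Integrating $\ell\,\partial_if=D_if$ gives $\partial_i\eta=-\kappa(1-\kappa)\xi_i$, and hence $D_i=\ip{\partial_i\xi}{x-m}-\kappa\xi_i$. Integrating $D_i\partial_jf=D_j\partial_if$ gives $\partial_i\xi_j=\partial_j\xi_i$. So $\xi=\nabla\Phi$ with $\Phi(0)=0$, and $\eta=1-\kappa(1-\kappa)\Phi$. Integrating the same two identities against $(x-m)_q$ gives \eqref{pde1} and \eqref{pde2}.

The moments of order at most four determine $V$, by \eqref{four} and \eqref{V}. Along each ray from $0$, equation \eqref{pde1} is a regular ordinary differential system for $(\Phi,\nabla\Phi)$, so $V$ determines $\Phi$. Then $\Phi$ determines $\ell$, hence $M$ near $0$, hence all moments of $\nu$.
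\end{proof}

Our proof of the classification restricts these equations to a neighbourhood of a well chosen line. Let $e_1,\dots,e_d$ be an orthonormal basis, and write $m=se_1+y$ with $y=\sum_{j\ge2}y_je_j$.

\begin{lemma}\label{L3}
Suppose that, for $i,j\ge2$,
\begin{equation}\label{form}
V_{11}=v(s)+\sum_{r\ge2}\beta_ry_r^2,\qquad V_{1j}=H_j(s)y_j+O(|y|^2),\qquad V_{ij}=U_j(s)\delta_{ij}+O(|y|),
\end{equation}
where $v=1+as+bs^2$, $H_j=l_j+\gamma_js$ and $U_j=1+l_js+\beta_js^2$. Then $\Phi_j$ and $\Phi_{ij}$ vanish on the line $y=0$ for $i,j\ge2$, $i\neq j$. Fix $j\ge2$ and drop it from the notation. The functions $\phi(s)=\Phi_1(se_1)=s+\cdots$ and $\psi(s)=\Phi_{jj}(se_1)=1+\cdots$ satisfy
\begin{align}
v\phi'+\kappa(v'-H)\phi&=U\psi,\tag{E1}\\
v\psi'+kH\psi+2\kappa\beta\phi&=0,\tag{E2}\\
U\psi'+kU'\psi+\kappa(1+\gamma)\phi&=0,\tag{E3}\\
H\phi'-\kappa\phi&=U'\psi,\tag{E4}\\
2\beta\phi'&=(v'-H)\psi'+(\gamma-\kappa)\psi.\tag{E5}
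\end{align}
\end{lemma}

\begin{proof}
On the line, \eqref{pde1} with $(q,i)=(j,1)$ reads $U_j\,\partial_s\Phi_j+\kappa U_j'\Phi_j=0$. Since $\Phi_j(0)=0$, we get $\Phi_j=0$ there. Then \eqref{pde1} with $q=j$ and $i\notin\{1,j\}$ reads $U_j\Phi_{ij}=0$. So at $m=se_1+te_j$ we have
\[
\Phi_1=\phi+O(t^2),\qquad\Phi_j=t\psi+O(t^2),\qquad\Phi_r=O(t^2)\quad(r\ne1,j).
\]
The indices $r\neq1,j$ therefore contribute nothing to the coefficients taken below.

At $t=0$, the difference of the cases $(q,i)=(1,1)$ and $(j,j)$ of \eqref{pde1} is (E1). The coefficient of $t$ in the case $(1,j)$ is (E2). In \eqref{pde2} take $i=1$. The case $q=j$ at $t=0$ is (E4), and the coefficient of $t$ in the case $q=1$ is (E5). Finally, the coefficient of $t$ in the case $(j,1)$ of \eqref{pde1} is $H\phi'+U\psi'+\kappa\gamma\phi+\kappa U'\psi=0$. Subtracting (E4) gives (E3).
\end{proof}

\section{Characterizations of the quadratic CSK families on $\R^d$}

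For real $N>d$, let $\sigma_{N,d}$ be the probability measure on the unit ball of $\R^d$ with density proportional to $(1-|x|^2)^{(N-d)/2-1}$. Let $\sigma_{d,d}$ be the uniform measure on the unit sphere. For integer $N$, the measure $\sigma_{N,d}$ is the projection to $\R^d$ of the uniform measure on $S^{N-1}$. In all cases the first coordinate has density proportional to $(1-x^2)^{(N-3)/2}$, so its even moments satisfy
\begin{equation}\label{mom}
\mu_{2n+2}/\mu_{2n}=(2n+1)/(2n+N).
\end{equation}

\subsection{Characterization in the Feinsilver way}

For comparison, we recall what happens on the line. This result is not used below.

\begin{theorem}[\cite{Fa,Br}]
Let $\nu$ be a standard compactly supported measure on $\R$. The polynomials associated to $\K_1(\nu)$ are $\nu$-orthogonal if and only if $\K_1(\nu)$ is quadratic. The variance functions that occur are $1+am+bm^2$ with $a\in\R$ and $b\ge-1$.
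\end{theorem}

In several variables the equivalence holds for every order $\lambda$, but the list is much shorter.

\begin{theorem}\label{T1}
Let $d\ge2$, let $\lambda>0$, and let $\nu$ be a non-degenerate probability measure on $\R^d$. The following are equivalent.
\begin{itemize}
\item[(i)] $\nu$ has compact support and the polynomials associated to $\K_\lambda(\nu)$ are $\nu$-orthogonal.
\item[(ii)] $\K_\lambda(\nu)$ is quadratic.
\item[(iii)] Either $\nu$ is carried by the $d+1$ vertices of a simplex, or $\nu$ is an affine image of $\sigma_{N,d}$ with $N\in\{2\lambda,\,2\lambda+2\}$ and $N\ge d$.
\end{itemize}
The variance functions for $\sigma_{2\lambda,d}$ and $\sigma_{2\lambda+2,d}$ are, respectively,
\begin{equation}\label{list}
\frac{1-|m|^2}{2\lambda}\,I\qquad\text{and}\qquad\frac{I}{2\lambda+2}+\frac{2mm^{\mathsf T}-(\lambda+1)|m|^2I}{2\lambda(\lambda+2)}.
\end{equation}
\end{theorem}

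\begin{proof}
(iii)$\Rightarrow$(i). On the vertices of a simplex every polynomial agrees with an affine function, so condition (c) of Proposition \ref{P1} holds.

For $\sigma_{N,d}$ the argument is classical and goes back to Hermite and Didon; see \cite{AK}. We have $X=(X_1,\sqrt{1-X_1^2}\,Z)$ with $Z$ symmetric and independent of $X_1$. Hence $\E[p(X)\mid X_1]$ is a polynomial of degree at most $\deg p$. Put $\alpha=N/2-1$ and let $C_n^\alpha$ be the Gegenbauer polynomials. By rotation invariance, $G_n=|t|^nC_n^\alpha(\ip{t}{x}/|t|)$ is orthogonal to all polynomials in $x$ of degree less than $n$. Now
\[
\frac1{(1-2\ip{t}{x}+|t|^2)^{\alpha}}=\sum_nG_n,\qquad
\frac{1-|t|^2}{(1-2\ip{t}{x}+|t|^2)^{\alpha+1}}=\sum_n\frac{n+\alpha}{\alpha}G_n .
\]
For $\alpha=0$ the second formula is read as its limit, with Chebyshev polynomials. These are generating functions of type \eqref{hl}, with $\lambda=\alpha$ and $\lambda=\alpha+1$ respectively. Proposition \ref{P1} gives (i).

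\smallskip
(i)$\Rightarrow$(ii). Apply Proposition \ref{P1}(c) to $p=x_ix_j$.

\smallskip
(ii)$\Rightarrow$(iii). By Proposition \ref{P2} we may assume that $\nu$ is compactly supported and standard. Step 1 treats vanishing third moments. Steps 2 to 5 show that in every other case $\nu$ is carried by the vertices of a simplex.

\smallskip
\emph{Step 1. The case where all third moments vanish.}
By Lemma \ref{L2}, $\Phi$ is even, say $\Phi=\frac12|m|^2+F+O(|m|^6)$ with $F$ a quartic form. By \eqref{four} and \eqref{V}, $V=I+B$ with
\[
B=\tfrac k2\,\E[X_m^2XX^{\mathsf T}]-\tfrac k2|m|^2I-mm^{\mathsf T}.
\]
Put $\Pi=|m|^2I-mm^{\mathsf T}$ and $\tau=Bm$. Direct differentiation gives $(\partial_yB)m=(2B+\kappa\Pi)y$ for every vector $y$. In particular the differential of $\tau$ is $3B+\kappa\Pi$.

Contract \eqref{pde1} first with $m_i$ and then with $m_q$. We obtain
\begin{equation}\label{contr}
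V\Phi''m+2\kappa B\nabla\Phi=\bigl(1-\kappa(1-\kappa)\Phi\bigr)m=\Phi''Vm+\kappa(2B+\kappa\Pi)\nabla\Phi .
\end{equation}
The terms of degree three in the first equality, and those of degree five in the two outer members, give
\[
3\nabla F=-(1+2\kappa)\tau-\tfrac12\kappa(1-\kappa)|m|^2m,\qquad F''\tau-3B\nabla F+\kappa^2\Pi\nabla F=0 .
\]
Substitute the first formula into three times the second, and compute modulo multiples of $m$. The terms in $B\tau$ cancel, leaving
\[
-2\kappa^2(2+\kappa)|m|^2\tau\equiv0 .
\]
So $\tau$ is parallel to $m$, and therefore so is $\E[X_m^3X]$. Hence $\E X_m^4=3c|m|^4$ for a constant $c$, and
\begin{equation}\label{iso}
V=(1+\beta|m|^2)I+\gamma\, mm^{\mathsf T},\qquad\beta=\tfrac k2(c-1),\quad\gamma=kc-1=2\beta+\kappa .
\end{equation}

By Lemma \ref{L2}, $\Phi$ is radial. Lemma \ref{L3} applies with $a=l=0$ and $\phi=s\psi$, and (E4) becomes $\gamma s^2\psi'=0$. If $\gamma=0$, then $c=\lambda/(\lambda+1)$. Otherwise $\psi=1$, and (E2) gives $k\gamma+2\kappa\beta=0$, that is, $c=(\lambda+1)/(\lambda+2)$. Thus $c=N/(N+2)$ with $N\in\{2\lambda,2\lambda+2\}$.

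The inequality $d(d+2)c=\E|X|^4\ge d^2$ gives $N\ge d$. By \eqref{mom}, the dilation of $\sigma_{N,d}$ by $\sqrt N$ has the same moments as $\nu$ up to order four. We have already shown that it generates a quadratic family, so it equals $\nu$ by Lemma \ref{L2}. Rescaling \eqref{iso} gives \eqref{list}.

\smallskip
\emph{Step 2. Choice of a line.}
From now on some third moment is nonzero. Let $e=e_1$ maximize $\ip{u^2}{u}$ on the unit sphere, and let $a>0$ be the maximum. Then $e^2=ae$. Choose an orthonormal basis $e_2,\dots,e_d$ of $e^\perp$ with $e\circ e_j=l_je_j$. For a unit vector $y\perp e$, the value of the cubic form at $e\cos\epsilon+y\sin\epsilon$ is
\begin{equation}\label{max}
a+3\bigl(\ip{e\circ y}{y}-a/2\bigr)\epsilon^2+\ip{y^2}{y}\epsilon^3+O(\epsilon^4).
\end{equation}
Hence $l_j\le a/2$ for all $j$.

Put $\omega=C(e,e;e,e)\ge0$. In \eqref{sym} take $z=w=e$ and $u=e+\epsilon e_j$. The coefficient of $\epsilon$ gives $(a-l_j)C(e,e;e,e_j)=0$, so $C(e,e;e,e_j)=0$. Next take $z=u=e$ and $w\perp e$, and polarize in $w$:
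\[
\bigl[(2+\kappa)a-k(l_i+l_j)\bigr]C(e,e;e_i,e_j)=-\kappa\omega l_j\delta_{ij}.
\]
The bracket is at least $a$. So $C(e,e;e_i,e_j)=\beta_j\delta_{ij}$, where
\begin{equation}\label{I}
\bigl[(2+\kappa)a-2kl_j\bigr]\beta_j=-\kappa\omega l_j .
\end{equation}
Computing $\E[X_e^2X_{e_i}X_{e_j}]$ from \eqref{four} in two ways gives $2C(e,e_i;e,e_j)=g_j\delta_{ij}$, where
\begin{equation}\label{g}
g_j=2\beta_j+k\bigl(1+l_j(a-l_j)\bigr).
\end{equation}
Finally, take $z=e_j$, $w=e$ and $u=e+\epsilon e_j$ in \eqref{sym}. The coefficient of $\epsilon$ gives
\begin{equation}\label{II}
2l_j(\beta_j+k\omega)=(2kl_j-\kappa a)g_j .
\end{equation}
By \eqref{V}, $V$ has the form \eqref{form} with $b=\omega-1$ and $\gamma_j=g_j-1$. So (E1)--(E5) hold for each $j$. We drop the index when $j$ is fixed.

\smallskip
\emph{Step 3. If some $\beta_j$ is zero, then $\nu$ is carried by the vertices of a simplex.}
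For this $j$, \eqref{I} gives $\omega l=0$. If $l=0$, then $g=k$ by \eqref{g}, contrary to \eqref{II}. So $\omega=0$. Consequently $b=-1$ and every $\beta_j$ is zero.

Now fix any $j$. By \eqref{II}, either $g=0$ or $l=\kappa a/(2k)$. In the second case $\gamma>0$ by \eqref{g}. Eliminating $\psi'$ from (E2) and (E5) gives $kH(v'-H)=(\gamma-\kappa)v$. The coefficient of $s^2$ gives $k\gamma(2+\gamma)=\gamma-\kappa$, which is impossible for $\gamma>0$.

So every $g_j$ is zero, and $W_{ez}=0$ almost surely for all $z$. By \eqref{g}, all the $l_j$ equal the negative root $l$ of $l^2-al-1$. For $y\perp e$, take $z=w=y$ and $u=y+\epsilon e$ in \eqref{sym}. The coefficient of $\epsilon$ gives $2l\,C(y,y;y,y)=0$. Thus all the $W_{uw}$ vanish. The affine functions on the support of $\nu$ therefore form an algebra of dimension $d+1$ which separates points. Hence the support has $d+1$ points.

\smallskip
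\emph{Step 4. If $\beta_j\ne0$, then $l_j=a/2$.}
The idea is that the system (E1)--(E5) can be examined at $s=\infty$. Eliminating $\phi$ from (E2) and (E3) gives
\[
(gv-2\beta U)\psi'=-k(gH-2\beta U')\psi .
\]
Since $l\neq a$, the polynomials $v$ and $U$ are linearly independent, so $gv-2\beta U\ne0$. Hence $R=\psi'/\psi$ is a rational function. By (E2), so is $S=\phi/\psi$, and $\phi'/\psi=S'+SR$. After division by $\psi$, the five equations are identities between rational functions.

Suppose that $R$ has degree $n\ge0$ at infinity. Then $S$ has degree $n+2$ by (E3). The left side of (E5) then has degree $2n+2$, while the right side has degree at most $n+1$. This is impossible. So $R=p/s+O(s^{-2})$ and, by (E2), $S=\chi s+O(1)$, for some real $p$ and $\chi$. The leading terms of (E1)--(E5) are
\begin{align}
\bigl[(p+1+2\kappa)b-\kappa\gamma\bigr]\chi&=\beta,\tag{F1}\\
pb+k\gamma+2\kappa\beta\chi&=0,\tag{F2}\\
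(p+2k)\beta+\kappa g\chi&=0,\tag{F3}\\
\bigl[(p+1)\gamma-\kappa\bigr]\chi&=2\beta,\tag{F4}\\
2\beta(p+1)\chi&=(2b-\gamma)p+\gamma-\kappa.\tag{F5}
\end{align}
The combinations $2\,$(F2)$+$(F5) and $2\,$(F3)$+$(F4) read
\[
(p+1+2\kappa)(2\beta\chi+\gamma)=-\kappa,\qquad(p+1+2\kappa)(2\beta+\gamma\chi)=-\kappa\chi .
\]
Since $\kappa\beta\ne0$, they give $\chi^2=1$. Then $\chi\,$(F1)$-$(F2) gives $b-\gamma=\chi\beta$, that is, $\omega=g+\chi\beta$.

If $\chi=-1$, then \eqref{II} becomes $a\omega=(2l-a)\beta$. Together with \eqref{I}, this gives
\[
(a-l)\bigl((2+\kappa)a-2\kappa l\bigr)=0 .
\]
Both factors are positive, because $l\le a/2$. So $\chi=1$ and $b=\beta+\gamma$.

Put $\Delta=\phi-s\psi$. The difference of (E2) and (E3) is
\[
(v-U)\psi'+k(\gamma-2\beta)s\psi=\kappa(g-2\beta)\phi .
\]
Subtract this from $s$ times (E5), and use $s(v'-H)-(v-U)=2\beta s^2$. We obtain
\begin{equation}\label{Delta}
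2\beta s\Delta'=\kappa(g-2\beta)\Delta .
\end{equation}
From (E2) and (E1) we get $\psi'(0)=-kl$ and $\phi''(0)=-ka$, so $\Delta=k(l-a/2)s^2+O(s^3)$.

Suppose that $l\ne a/2$. Then \eqref{Delta} forces $\kappa(g-2\beta)=4\beta$ and $\Delta=k(l-a/2)s^2$. So $\psi=\Delta/(S-s)$ is rational of degree at least two at infinity, that is, $p\ge2$. But (F3) now gives $p=-6-4\kappa$. This contradiction proves that $l=a/2$.

\smallskip
\emph{Step 5. The $\beta_j$ cannot all be nonzero.}
Suppose that they are. By Step 4, $e\circ y=ly$ for all $y\perp e$, with $l=a/2$. Fix $j=2$.

By \eqref{I}, $\beta=-\kappa\omega/2$, so $\beta<0$. By \eqref{g}, $g-2\beta=k(1+l^2)>0$. Hence the only analytic solution of \eqref{Delta} is zero, and $\phi=s\psi$. Equation (E4) becomes $H\psi'=-kl^2\psi$, so that $p\gamma=-kl^2$. Also $\kappa g=\kappa(\omega-\beta)=-(2+\kappa)\beta$, so (F3) gives $p=-\kappa$. Therefore
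\begin{equation}\label{psi}
\gamma>0,\qquad H\psi'=-\kappa\gamma\psi,\qquad H\psi''=-k\gamma\psi' .
\end{equation}

Let $y\perp e$. By \eqref{max} and the maximality of $e$, we have $\ip{y^2}{y}=0$. Polarization gives $y^2\in\R e$. Then \eqref{sym} with $u=e$ and $z=w=y$ gives
\[
a\,C(e,y;y,y)=(2+\kappa)C(y,y^2;e,e)=0 .
\]
By \eqref{four} and Step 2, the moments of order at most four are thus preserved by the map $se+y\mapsto se-y$. By Lemma \ref{L2}, so is $\Phi$. On the plane $m=se+te_2$ we therefore have
\[
V_{12}=Ht,\qquad V_{22}=U+\zeta t^2,\qquad\Phi=\Phi(se)+\tfrac12\psi(s)t^2+\tfrac14\vartheta(s)t^4+O(t^6),
\]
with a constant $\zeta$ and an analytic function $\vartheta$. For $r>2$, $V_{2r}$ is a constant multiple of $t^2$ and $\Phi_r=O(t^3)$.

Take the coefficient of $t^2$ in \eqref{pde1} with $q=i=2$, and in \eqref{pde2} with $i=1$, $q=j=2$:
\begin{align*}
6U\vartheta&=-(2+\kappa)H\psi'-\bigl[2(1+2\kappa)\zeta+\kappa(1-\kappa)\bigr]\psi,\\
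6U'\vartheta&=H\psi''+(4\zeta-2\gamma-\kappa)\psi' .
\end{align*}
By \eqref{psi}, the right sides are $c_1\psi$ and $c_2\psi'$, where
\[
c_1=\kappa(2+\kappa)\gamma-2(1+2\kappa)\zeta-\kappa(1-\kappa),\qquad c_2=4\zeta-(3+\kappa)\gamma-\kappa .
\]
Eliminating $\vartheta$ gives the polynomial identity $c_1U'H=-\kappa\gamma c_2U$. Since $\beta<0$, the polynomial $U$ has two simple roots, and $H$ vanishes at no more than one of them. So $c_1=0$, and then $c_2=0$. But
\[
2c_1+(1+2\kappa)c_2=-3(k\gamma+\kappa)<0 .
\]
This contradiction shows that some $\beta_j$ is zero, and Step 3 completes the proof.
\end{proof}

For $d>2\lambda+2$ only the simplices remain. For the Cauchy-Stieltjes kernel, $\lambda=1$, the complete list in dimension $d\ge2$, up to affine maps, is the following.

\medskip
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|l|}
\hline
$d$ & generating measure & $V(m)$\\ \hline
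any & positive masses at $0,e_1,\dots,e_d$ & $\operatorname{diag}(m)-mm^{\mathsf T}$\\ \hline
$2$ & uniform on the circle & $\frac12(1-|m|^2)I$\\ \hline
$2$ & uniform on the disc & $\frac14I+\frac13(mm^{\mathsf T}-|m|^2I)$\\ \hline
$3$ & $\pi^{-2}(1-|x|^2)^{-1/2}dx$ on the ball & $\frac14I+\frac13(mm^{\mathsf T}-|m|^2I)$\\ \hline
$4$ & uniform on the sphere $S^3$ & $\frac14I+\frac13(mm^{\mathsf T}-|m|^2I)$\\ \hline
\end{tabular}
\end{center}
\medskip

As is customary for CSK families, we have taken $\nu$ to be a probability measure. Infinite generating measures are not covered, and they can give other quadratic families. For example, if $\lambda>d+2$, Lebesgue measure on $(0,\infty)^d$ generates the coordinatewise dilations of a single law, so that each $V_{ij}$ is a multiple of $m_im_j$.

\subsection{Characterization in the Meixner way}

Proposition \ref{P1} and Theorem \ref{T1} determine the compactly supported measures whose orthogonal polynomials have a generating function of type \eqref{hl}. We now let the kernel itself be unknown.

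\begin{theorem}\label{T2}
Let $d\ge2$, and let $\nu$ be a compactly supported probability measure on $\R^d$ such that no nonzero polynomial vanishes on its support. The following are equivalent.
\begin{itemize}
\item[(i)] For some kernel $h$, there are $\nu$-orthogonal polynomials with a generating function of type $h$.
\item[(ii)] $\nu$ is an affine image of $\sigma_{N,d}$ for some real $N>d$.
\end{itemize}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i) follows from Theorem \ref{T1} with $\lambda=N/2$.

(i)$\Rightarrow$(ii). After a linear change of variables and a rescaling of $h$, we may assume that $\operatorname{Cov}(\nu)=I$ and $h_1=1$. We do not translate $\nu$, since this could change the kernel. Put $\tau(\theta)=m(\theta)-m_0=\theta+O(|\theta|^2)$.

By Proposition \ref{P1}, $\mathcal T$ maps the polynomials of degree at most $n$ into themselves. If $\mathcal Tp=0$, then $p$ is orthogonal to all polynomials, so $p=0$ by the hypothesis on the support. Hence $\mathcal T$ is a bijection of this space for every $n$. Put
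\[
\widehat p(\theta)=\E[p(X)h(\ip{\theta}{X})]=M(\theta)\,\mathcal Tp(m(\theta)),\qquad a_n=\frac{h_n}{(n+1)h_{n+1}}\ne0 .
\]
Expanding $h$ shows that $\widehat{x_ip}$ is obtained from $\partial_i\widehat p$ by multiplying each monomial of degree $n$ by $a_n$.

\smallskip
\emph{Step 1. If $\tau$ does not preserve every line through $0$, then $h$ is entire of exponential type.}
In this case we can choose orthonormal coordinates so that the component of $\tau(se_1)$ orthogonal to $e_1$ is $cs^{j+1}e_2+O(s^{j+2})$, with $c\ne0$ and $j\ge1$. Give $\theta_1$ weight $1$ and the other coordinates weight $j+1$. Up to terms of higher weight,
\[
M=1,\qquad\tau_1=\theta_1,\qquad\tau_2=\theta_2+c\theta_1^{j+1},\qquad\tau_r=\theta_r\quad(r>2).
\]
On the curve defined by $\tau(\theta)=se_1$ we therefore have
\[
\theta_1=s+O(s^2),\qquad\theta_2=-cs^{j+1}+O(s^{j+2}),\qquad\theta_r=O(s^{j+2})\quad(r>2).
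\]

For $n\ge0$, choose $p$ of degree at most $n+4$ with $\widehat p=M\tau_1^n\tau_2^4$. Up to terms of higher weight, $\partial_2\widehat p=4\theta_1^n(\theta_2+c\theta_1^{j+1})^3$, and hence
\[
\widehat{x_2p}=4\sum_{i=0}^3\binom3i a_{n+3+ij}\,c^i\,\theta_1^{\,n+i(j+1)}\theta_2^{\,3-i}.
\]
Restricting to the curve and dividing by $M$ gives
\[
\mathcal T(x_2p)(m_0+se_1)=4c^3s^{n+3j+3}\sum_{i=0}^3(-1)^{3-i}\binom3ia_{n+3+ij}+O(s^{n+3j+4}).
\]
The left side is a polynomial of degree at most $n+5<n+3j+3$. So the sum vanishes for every $n\ge0$.

Thus, on each residue class modulo $j$, the sequence $(a_n)_{n\ge3}$ is a polynomial in $n$. It is never zero, so $\inf|a_n|>0$. This gives $|h_n|\le c_0^n/n!$ for some $c_0$.

\smallskip
\emph{Step 2. The kernel $h$ is not entire of exponential type.}
Suppose that it is. Choose a unit vector $w\perp m_0$. Then $M(zw)=1+h_2z^2+\cdots$ is entire of exponential type, and it is not an exponential because $h_2\ne0$. By Hadamard's theorem it has a zero $z_0\neq0$.

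The function $m(zw)$ is meromorphic, and $\widehat p(zw)=M(zw)\,\mathcal Tp(m(zw))$ holds on $\mathbb C$. Since $\mathcal T$ is onto, $M(zw)\,m_i(zw)^n$ is entire for all $i$ and $n$. So $m(zw)$ has no poles, and hence $\widehat p(z_0w)=0$ for every polynomial $p$. By the Weierstrass approximation theorem, $h(z_0\ip{w}{x})=0$ on the support of $\nu$. The support then lies in finitely many hyperplanes, contrary to the hypothesis.

\smallskip
\emph{Step 3. Identification of $\nu$.}
By Steps 1 and 2, $\tau(se)\in\R e$ for every unit vector $e$ and all small $s$. Put $Y=X-m_0$. For $w\perp e$ we get $\E[\ip{w}{Y}h(s\ip{e}{X})]=0$, and so $\E[\ip{w}{Y}\ip{e}{Y}^n]=0$ for all $n$. Hence $\mu_n=\E\ip{e}{Y}^n$ does not depend on $e$, and the law of $Y$ is invariant under the orthogonal group. In particular
\[
\E[Y_1^{2n}Y_2^2]=\mu_{2n+2}/(2n+1).
\]

Write $y=x-m_0$. For $p=1,y_1,y_1^2,y_2^2$, the four functions $s\mapsto\mathcal Tp(m_0+se_1)$ are polynomials of degree at most two. So some nontrivial combination $p$ has $\widehat p=0$ on the line $\R e_1$ near $0$, that is, $\E[p(X)Y_1^n]=0$ for all $n$. This combination involves $y_2^2$, since otherwise $\E\,p(X)^2=0$. Hence there are constants $\alpha,\beta$ with
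\[
\frac{\mu_{2n+2}}{2n+1}=\alpha\mu_{2n}-\beta\mu_{2n+2}\qquad(n\ge0).
\]
The ratios $\mu_{2n+2}/\mu_{2n}$ are positive and bounded, so $\alpha\beta\ne0$. Therefore
\[
\frac{\mu_{2n+2}}{\mu_{2n}}=\frac\alpha\beta\cdot\frac{2n+1}{2n+N},\qquad N=1+\frac1\beta .
\]
Large $n$ shows that $\alpha/\beta>0$, and $n=0$ gives $\alpha/\beta=N$. Since $|Y|$ is not constant, $d(d+2)N/(N+2)=\E|Y|^4>d^2$, so $N>d$. By \eqref{mom}, the law of $Y/\sqrt N$ is $\sigma_{N,d}$.
\end{proof}

The hypothesis on the support cannot be removed, since the multinomial laws have orthogonal polynomials with a generating function of type $\exp$ \cite{Po}. Under that hypothesis, the power kernels account for all measures that any kernel can produce.

\begin{corollary}
Let $d\ge2$, and let $\nu$ be a compactly supported probability measure on $\R^d$ not carried by an algebraic hypersurface. There are $\nu$-orthogonal polynomials with a generating function \eqref{BB} for some kernel $h$ if and only if $\K_\lambda(\nu)$ is quadratic for some $\lambda>0$.
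\end{corollary}

\begin{proof}
By Theorems \ref{T1} and \ref{T2}, each condition says that $\nu$ is an affine image of $\sigma_{N,d}$ with $N>d$.
\end{proof}

\end{document}
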